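\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{simplified}{Theorem (simplified)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}

\title{A Short Proof of Identifiability for Tensorized Matrix Completion}
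\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix whose columns lie on an algebraic variety can have full rank and yet become low-rank when each column is replaced by its $p$th tensor power. The main theorem of Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak says that the column space of this tensorized matrix is determined by the coordinate projections that partial observations make available. We give a one-paragraph proof of that theorem, for every variety and every $p$, using only the rank--nullity theorem. The same reasoning improves the sufficient sampling rate for generic unions of subspaces. For such unions and $p=2$ we also give a short proof of the dimension formula behind the explicit rates. The resulting necessary and sufficient conditions leave at most one value of the number of observations per column undecided.
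\end{abstract}

\section{Introduction}

Low-rank matrix completion (LRMC) fills in missing data by exploiting linear relations among the entries of each column. Many data sets satisfy polynomial relations but no linear ones; the standard example is data drawn from a union of many subspaces. Polynomial relations of degree $p$ become linear once a column $\x$ is replaced by the vector $\x^{\otimes p}$ of its degree-$p$ monomials. The approach of Ongie, Pimentel-Alarc\'on, Balzano, Willett and Nowak \cite{source} to \emph{low algebraic dimension matrix completion} (LADMC) is therefore to apply LRMC to these tensorized columns.

For this to work, the observations must determine the subspace $\sS$ spanned by the tensorized data. Two features of the problem place it outside the usual LRMC theory:
\begin{itemize}
\item A monomial is observed only when all of its factors are, so few sampling patterns can occur.
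\item The subspace $\sS$ need not be in general position.
\end{itemize}
The main result of Ongie et al.\ \cite[Theorem~1]{source} overcomes both. Suppose that $\sS$ loses no dimension when restricted to the monomials in some set $A$ of the original coordinates. Their theorem says that patterns of $|A|+p$ coordinates then determine $\sS$. Their proof works in the orthogonal complement. It translates identifiability into a rank condition on a constraint matrix and refines the patterns into ones with $\dim\sS+1$ entries. It then reorders both coordinate systems, extracts a block pattern, and shows that the resulting pivots are nonzero.

This paper shows that all of those steps can be dropped. Take a single vector of a competing subspace. On each pattern containing $A$ it agrees with some vector of $\sS$. These vectors of $\sS$ agree on $A$, so they are all the same vector, and the patterns cover every monomial. The complete proof is the paragraph following Theorem~\ref{thm:main}.

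For unions of subspaces, our results take the following form.

\begin{simplified}
Let the columns of $\X$ be sampled from a generic union of $K\ge4$ subspaces of dimension $r$ in $\R^d$, with $m<d$ random entries observed in each column, and let the number of columns be large. If $m(m-1)\ge Kr(r+1)$, then minimum-rank completion of the quadratic tensorization recovers $\X$. If $m(m+1)\le Kr(r+1)$, then the quadratic tensorization is not the unique completion of minimum rank.
\end{simplified}

Corollary~\ref{cor:completion} is the formal statement. In particular, $\lceil\sqrt{Kr(r+1)}\,\rceil+1$ entries per column suffice, one fewer than in the simplified theorem in the introduction of \cite{source}. The converse stated there is rounded too far by one for some $K$ and $r$ (Example~\ref{ex:five}), and the statement above corrects it.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:theory} gives necessary conditions (Section~\ref{sec:necessary}), sufficient conditions (Section~\ref{sec:sufficient}), and their consequences for completion. A reader who wants only the main theorem can go from Section~\ref{sec:ident} directly to Section~\ref{sec:sufficient}. The appendices concern unions of subspaces and are not used in its proof.

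\subsection{Related Work}

Polynomial lifting for matrix completion was developed in \cite{vmc}. Identifiability in the quadratic case was studied in \cite{allerton}, and the argument was corrected and extended to all orders in \cite{source}. We know of no other proof of the general theorem. We keep one idea from \cite[Lemma~4]{source}, namely to use patterns that contain $A$ together with the indices of a given monomial. The constraint matrix and the block pattern used there appear earlier in the work of Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} on generic subspaces.

It is a standard fact that a vector in a subspace is determined by any projection that preserves the dimension of the subspace; see Tsakiris \cite{tsakiris} for its use in LRMC. Piecing together local information along overlaps of full rank is also a familiar device \cite{bishop,tsakiris,sofi}. Our observation is that this device, applied to one vector at a time, proves the whole theorem.

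The dimension formula in Proposition~\ref{prop:dim} is due to Carlini, Catalisano and Geramita \cite[Theorem~3.2 and Remark~3.3]{ccg}, and Ongie et al.\ quote their theorem without proof. We follow the strategy of \cite{ccg}, which counts incidences separately for quadrics of each rank. That paper also treats subspaces of unequal dimensions, using Fano varieties and a four-case analysis. In the setting needed here we replace these by an observation about real Gram matrices and the convexity of one quadratic function.

\section{Setup and Algorithm}\label{sec:setup}

Fix a tensor order $p\ge1$, and write $[d]=\{1,\dots,d\}$ and $D=\binom{d+p-1}{p}$. We index the coordinates of $\R^D$ by the tuples $k_1\le\dots\le k_p$ in $[d]$. The \emph{tensorization} of $\x\in\R^d$ is the vector $\x^{\otimes p}\in\R^D$ with entries $x_{k_1}\cdots x_{k_p}$. For a matrix $\X\in\R^{d\times N}$, we form $\X^{\otimes p}\in\R^{D\times N}$ column by column.

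Let $\sV\subset\R^d$ be a projective variety, that is, the common zero set of some homogeneous polynomials. Its \emph{tensorized subspace} is
\[
\sS=\operatorname{span}\{\x^{\otimes p}:\x\in\sV\}\subset\R^D,\qquad R=\dim\sS .
\]
If the columns of $\X$ lie in $\sV$, then $\X^{\otimes p}$ has rank at most $R$.

A \emph{pattern} is a subset $J\subset[d]$. For $\y\in\R^D$, let $\y_J$ be the subvector indexed by the tuples whose entries all lie in $J$. Thus observing $\x$ on $J$ reveals $(\x^{\otimes p})_J$. We say that $\y$ and $\y'$ \emph{agree on $J$} if $\y_J=\y'_J$. The \emph{canonical projection} of a subspace $\sT\subset\R^D$ is $\sT_J=\{\y_J:\y\in\sT\}$. In \cite{source} this is written $\sT_{\boldsymbol\upsilon}$, where $\boldsymbol\upsilon=\boldsymbol\omega^{\otimes p}$ and $\boldsymbol\omega$ is the indicator vector of $J$.

The LADMC algorithm of \cite{source} computes the available entries of $\X^{\otimes p}$, finds a low-rank completion, and reads off each column of $\X$ from its tensorization. As in that paper, the guarantees here are information-theoretic: they concern the uniqueness of the completion and make no claim about a particular solver.

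\section{Theory}\label{sec:theory}

\subsection{Unique identifiability and anchors}\label{sec:ident}

Many columns observed on the same pattern $J$ reveal $\sS_J$. The question is whether these projections determine $\sS$. The next two definitions apply to any $R$-dimensional subspace $\sS\subset\R^D$.

\begin{definition}
Let $m\le d$. The subspace $\sS$ is \emph{uniquely identifiable from patterns of size $m$} if it is the only subspace $\sT\subset\R^D$ such that $\sT_J=\sS_J$ whenever $|J|=m$.
\end{definition}

\begin{definition}
A pattern $A$ is an \emph{anchor} for $\sS$ if $\dim\sS_A=R$.
\end{definition}

By rank--nullity, $A$ is an anchor exactly when the map $\s\mapsto\s_A$ is injective on $\sS$. In other words,
\begin{equation}\label{eq:anchor}
\text{two vectors of $\sS$ that agree on an anchor are equal.}
\end{equation}
Any pattern containing an anchor is again an anchor.

\subsection{Generic unions of subspaces}

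Let $\sV$ be the union of the column spaces of $\bU_1,\dots,\bU_K\in\R^{d\times r}$, where $1\le r\le d$. A statement holds for a \emph{generic} union if it holds outside the zero set of some nonzero polynomial in the entries of these matrices. It then holds almost surely for independent Gaussian matrices, and hence for independent uniformly distributed subspaces. In the quadratic case the anchors can be read off from the following formula, which we prove in Appendix~\ref{app:dim}.

\begin{proposition}[\cite{ccg}]\label{prop:dim}
Let $p=2$. For a generic union of $K\ge4$ subspaces of dimension $r$, every pattern $J\subset[d]$ satisfies
\[
\dim\sS_J=\min\left\{\binom{|J|+1}{2},\ K\binom{r+1}{2}\right\}.
\]
\end{proposition}

If $d(d+1)\le Kr(r+1)$, this gives $\sS=\R^D$. Every way of filling in the missing entries then has rank at most $R$, so the rank bound determines none of them. We may therefore restrict attention to $d(d+1)>Kr(r+1)$.

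\subsection{Necessary conditions for unique identifiability}\label{sec:necessary}

Projections that fill their whole target space cannot distinguish $\sS$ from nearby subspaces. This gives the following explicit case of \cite[Corollary~1]{source}.

\begin{corollary}\label{cor:necessary}
In the setting of Proposition~\ref{prop:dim}, suppose that $m(m+1)\le Kr(r+1)<d(d+1)$. Then infinitely many $R$-dimensional subspaces $\sT$ satisfy $\sT_J=\sS_J$ for all patterns of size $m$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:dim}, $0<R<D$ and $\sS_J=\R^{\binom{m+1}{2}}$ whenever $|J|=m$. Surjectivity of these finitely many projections is an open condition on the Grassmannian of $R$-dimensional subspaces of $\R^D$, which is a manifold of positive dimension.
\end{proof}

The introduction of \cite{source} asserts impossibility whenever $m<\lceil\sqrt{Kr(r+1)}\,\rceil$. Corollary~\ref{cor:necessary} covers all such $m$ except possibly the largest, and for that value the assertion can fail.

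\begin{example}\label{ex:five}
Take five generic lines in $\R^5$, with $p=2$. Here $\lceil\sqrt{Kr(r+1)}\,\rceil=4$. Nevertheless, every pattern of size $3$ is an anchor, and $\sS$ is uniquely identifiable from these patterns.
\end{example}

We prove this in Appendix~\ref{app:five}. It is consistent with the numerical entry for $K=5$, $r=1$ in \cite[Table~1]{source}, and it does not affect the formal necessary condition of that paper.

\subsection{Sufficient conditions for unique identifiability}\label{sec:sufficient}

We now come to the main theorem.

\begin{theorem}\label{thm:main}
Let $\sS\subset\R^D$ be any subspace, such as the $p$th-order tensorized subspace of a projective variety. If $A$ is an anchor for $\sS$ and $|A|+p\le m\le d$, then $\sS$ is uniquely identifiable from patterns of size $m$.
\end{theorem}

\begin{proof}
Consider the patterns $J$ of size $m$ that contain $A$. Suppose that $\sT_J=\sS_J$ for all of them, and let $\y\in\sT$. For each $J$, choose $\s^J\in\sS$ that agrees with $\y$ on $J$. The vectors $\s^J$ all agree on $A$, so by \eqref{eq:anchor} they are a single vector $\s$. Since $m\ge|A|+p$, any indices $k_1,\dots,k_p$ lie together in some $J$, so $\y$ and $\s$ agree in every coordinate. Hence $\sT\subset\sS$. Finally, $\dim\sT\ge\dim\sT_J=\dim\sS_J=\dim\sS$, so $\sT=\sS$.
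\end{proof}

Taking $A$ to be the support of $\boldsymbol\omega$ gives \cite[Theorem~1]{source}. The further hypothesis made there, $\binom{|A|+p-1}{p}>R$, is not needed.

When anchors are plentiful, the patterns need not all share the same one. The same argument then works with fewer observations.

\begin{theorem}\label{thm:many}
Let $\sS\subset\R^D$ be a subspace and let $p\le m\le d$. If every pattern of size $m-1$ is an anchor, then $\sS$ is uniquely identifiable from patterns of size $m$.
\end{theorem}

\begin{proof}
Suppose that $\sT_J=\sS_J$ whenever $|J|=m$. Let $\y\in\sT$, and for each such $J$ choose $\s^J\in\sS$ that agrees with $\y$ on $J$. If $J$ and $J'$ differ by exchanging one element, then $J\cap J'$ is an anchor, so $\s^J=\s^{J'}$. Any two patterns of size $m$ are linked by such exchanges, so all the $\s^J$ are a single vector $\s$. Since $m\ge p$, the patterns cover every coordinate, and $\y=\s$. Thus $\sT\subset\sS$, and $\dim\sT\ge\dim\sS_J=\dim\sS$ gives equality.
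\end{proof}

Write $R(n,K,r,p)$ for the dimension of the tensorized subspace of a generic union of $K$ subspaces of dimension $r$ in $\R^n$. The next result lowers the rate $m^*+p$ of \cite[Corollary~2]{source} under the same hypothesis.

\begin{corollary}\label{cor:uos}
Suppose that $r<m^*\le d$ and $R(m^*,K,r,p)=R(d,K,r,p)$. Then the tensorized subspace of a generic union in $\R^d$ is uniquely identifiable from patterns of size $m$ whenever $\max\{m^*+1,p\}\le m\le d$.
\end{corollary}

\begin{proof}
The projection $\sS_J$ is the tensorized subspace obtained by keeping only the rows in $J$ of each $\bU_k$. Generically, then, $\dim\sS_J=R(m^*,K,r,p)=R$ for each of the finitely many $J$ of size $m^*$. So all patterns of size $m-1\ge m^*$ are anchors, and Theorem~\ref{thm:many} applies.
\end{proof}

\subsection{Implications for LADMC}

To pass from projections to matrices, the columns must be spread over the variety. Call a random vector $\x\in\sV$ \emph{nondegenerate} if no proper subspace of $\sS$ contains $\x^{\otimes p}$ with probability one. For a union of subspaces, one example is a standard Gaussian vector in a uniformly chosen member of the union.

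\begin{corollary}\label{cor:completion}
In the setting of Proposition~\ref{prop:dim}, let $Kr(r+1)<d(d+1)$. Let the $N$ columns of $\X$ be independent copies of a nondegenerate vector, each observed on an independent, uniformly random pattern of size $m\le d$. Almost surely, the following hold for all sufficiently large $N$.
\begin{itemize}
\item[(i)] If $m(m-1)\ge Kr(r+1)$, then $\X^{\otimes2}$ is the only completion of rank at most $R$. Together with the observed entries it determines $\X$.
\item[(ii)] If $m(m+1)\le Kr(r+1)$, then $\X^{\otimes2}$ has rank $R$, and there is a different completion of rank at most $R$.
\end{itemize}
Conclusion (i) persists if more entries are observed, and (ii) if fewer are.
\end{corollary}

\begin{proof}
Almost surely each pattern occurs infinitely often as $N\to\infty$. Each new tensorized column escapes any given proper subspace of $\sS$ with a fixed positive probability. So eventually, for every $J$ of size $m$, the tensorized columns with pattern $J$ span $\sS$.

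(i) By Proposition~\ref{prop:dim}, every pattern of size at least $m-1$ is an anchor. Let $\sT$ be the column space of a completion of rank at most $R$. For $|J|=m$ we have $\sT_J\supset\sS_J$ and $\dim\sS_J=R$, so $\sT_J=\sS_J$. Theorem~\ref{thm:many} gives $\sT=\sS$, and then \eqref{eq:anchor} shows that every completed column is correct. The vector $\x^{\otimes2}$ determines $\x$ up to sign, and any nonzero observed entry fixes the sign. If all observed entries of $\x$ vanish, then $\x=0$ by \eqref{eq:anchor}.

(ii) Take $\sT\ne\sS$ from Corollary~\ref{cor:necessary} and complete each column to a vector of $\sT$. The result has rank at most $R$. It differs from $\X^{\otimes2}$, whose column space $\sS$ is not contained in $\sT$.

The last assertion holds because additional observations can only shrink the set of completions.
\end{proof}

Part (i) needs only that the patterns of size $m$ are anchors and identify $\sS$. Its conclusion therefore also holds in Example~\ref{ex:five} with $m=3$.

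\section{Conclusion}

Identifiability of the tensorized subspace rests on two facts: a vector of the subspace is determined by its entries on an anchor, and a monomial involves at most $p$ variables. The geometry of the variety enters only in deciding which patterns are anchors. For a generic union of $K\ge4$ subspaces and $p=2$, the bounds above decide every $m$ except possibly one, characterized by $m(m-1)<Kr(r+1)<m(m+1)$. Ongie et al.\ conjecture that their counting condition \cite[Corollary~1]{source} is sufficient, which would decide this value too. We have not addressed that conjecture.

\appendix

\section{Proof of Proposition \ref{prop:dim}}\label{app:dim}

We use the basic rules for the dimension of semialgebraic sets \cite[Sections~2.8 and~9.3]{bcr}. The dimension of a finite union is the largest dimension of its members, and semialgebraic maps do not increase dimension. If all fibers of a semialgebraic map $E\to F$ have dimension at most $c$, then $\dim E\le\dim F+c$. If the map is onto and all fibers have dimension at least $c$, then $\dim E\ge\dim F+c$.

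There are finitely many patterns, so it suffices to treat one nonempty $J$. Put $n=|J|$ and discard the rows outside $J$, so that $\bU_k\in\R^{n\times r}$. Write
\[
M=\binom{n+1}{2},\qquad b=\binom{r+1}{2},\qquad \varphi_n(t)=\frac{t(2n+1-t)}{2}.
\]
Since $M-\varphi_n(t)=(n-t)(n-t+1)/2$, we have $\varphi_n(t)\le M$ for every integer $t$. The function $\varphi_r$ increases on $[0,r]$ from $0$ to $b$.

The linear functionals vanishing on $\sS_J$ correspond to the symmetric $n\times n$ matrices $\Q$ with
\begin{equation}\label{eq:quadric}
\bU_k^\T\Q\,\bU_k=0,\qquad k=1,\dots,K.
\end{equation}
Let $e$ be the smallest dimension of this solution space over all choices of the $\bU_k$. It is attained generically, because the maximal rank of the linear system is attained wherever a suitable minor is nonzero. We must show that $e=\max\{0,M-Kb\}$. There are $Kb$ equations in $M$ unknowns, so only the upper bound needs proof.

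First fix $\Q$, of rank $\rho$, and put $h=\min\{r,\lceil\rho/2\rceil\}$. At least $h$ nonzero eigenvalues of $\Q$ have the same sign. After a change of basis and possibly of sign, $\Q=\operatorname{diag}(\mathbf{I}_h,-\Q')$. Split $\bU\in\R^{n\times r}$ into its first $h$ rows $\Y$ and its remaining rows $\Z$. The equation $\bU^\T\Q\,\bU=0$ becomes
\[
\Y^\T\Y=\Z^\T\Q'\Z .
\]
A real matrix is determined by its Gram matrix up to left multiplication by an orthogonal matrix. So for each $\Z$, the possible $\Y$ form a set of dimension at most $\dim O(h)=\binom h2$. The solutions $\bU$ therefore form a set of dimension at most
\begin{equation}\label{eq:fiber}
(n-h)r+\binom h2=nr-\varphi_r(h)\le nr-\varphi_r(\min\{r,\rho/2\}).
\end{equation}

Now let $E$ be the set of all tuples $(\Q,\bU_1,\dots,\bU_K)$ satisfying \eqref{eq:quadric}. Projecting to $(\bU_1,\dots,\bU_K)$ gives $\dim E\ge Knr+e$. A symmetric matrix of rank $\rho$ is specified by its range and a nondegenerate form on that range, so these matrices form a set of dimension $\rho(n-\rho)+\binom{\rho+1}{2}=\varphi_n(\rho)$. Projecting to $\Q$ one rank at a time and using \eqref{eq:fiber}, we obtain
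\[
e\le\max_{\rho\in\{0,\dots,n\}}g(\rho),\qquad\text{where}\quad g(t)=\varphi_n(t)-K\varphi_r(\min\{r,t/2\})\quad(t\ge0).
\]
For every integer $t\ge2r$ we have $g(t)=\varphi_n(t)-Kb\le M-Kb$. On $[0,2r]$, $g$ is a polynomial of degree at most two whose coefficient of $t^2$ is $(K-4)/8\ge0$. It is therefore convex there, and at most $\max\{g(0),g(2r)\}\le\max\{0,M-Kb\}$. Hence $e\le\max\{0,M-Kb\}$. \qed

\section{Identifiability in Example \ref{ex:five}}\label{app:five}

Index the coordinates and the lines by $\mathbb{Z}/5$, and let $\bu_k$ span the $k$th line. For each of the ten patterns $J$ of size $3$, let $\bB_J$ be the $6\times5$ matrix with columns $(\bu_k^{\otimes2})_J$. Its signed maximal minors form a vector $\bc_J$ in its left kernel, which is nonzero exactly when $\bB_J$ has rank $5$. Pad $\bc_J$ with zeros to length $D=15$, and regard it as the coefficient vector of a quadratic form.

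We claim that the ten vectors $\bc_J$ are generically independent. Their entries are integer polynomials in the $\bu_k$, so it suffices to find one complex choice at which some $10\times10$ minor is nonzero. Take $\bu_k=(\zeta^{kj})_{j\in\mathbb{Z}/5}$, where $\zeta$ is a primitive fifth root of unity. The row of $\bB_J$ indexed by $x_ix_j$ is then $(\zeta^{k(i+j)})_k$.

Each $J$ can be written uniquely as $\{l-t,\,l,\,l+t\}$ with $l\in\mathbb{Z}/5$ and $t\in\{1,2\}$. Its six sums $i+j$ are $2l\pm2t$, $2l\pm t$, and $2l$ twice. Thus $\bB_J$ consists of the five rows of the invertible Fourier matrix, with one repeated, and $\bc_J$ is a nonzero multiple of
\[
x_{l-t}\,x_{l+t}-x_l^2 .
\]
These ten forms involve ten different squarefree monomials, which proves the claim.

For generic real lines, it follows that $\dim\sS_J=5$ for every $J$ of size $3$, so each such $J$ is an anchor. It also follows that the common kernel of the $\bc_J$ has dimension $15-10=5$. Any subspace with the same projections as $\sS$, including $\sS$ itself, lies in this kernel and has dimension at least $5$. It therefore equals the kernel. \qed

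\end{document}
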